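# Near-Maximal Dynamic Safety Margins of Plant-Independent Degree for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that, for linear systems, Lyapunov-based dynamic safety margins (DSMs) can approach the viability kernel at a complexity that does not depend on the dynamics. Consider a stabilizable continuous-time linear plant with $n$ states and bounded polyhedral state and input constraints. For every $\epsilon\in(0,1/2]$, one log-determinant semidefinite program yields a convex polynomial of degree $O((n/\epsilon)\log(n/\epsilon))$. From its solution we obtain a control barrier function (CBF) that enforces the constraints and accepts every state that is viable when the constraints are tightened by the factor $1-\epsilon$. We also obtain a DSM with this safe set at every reference admissible for the tightened constraints. The constant in the degree bound is universal: it does not involve time scales, damping, controllability margins, or the number of constraints. With $n+1$ virtual references, the barrier becomes an explicit polynomial of at most twice that degree. For $n\ge2$, the degree bound is optimal for this program up to the logarithm.

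## I. Introduction

A safety filter is useful only if its safe set is large and its barrier function is simple. The largest possible safe set is the viability kernel, which rarely has a finite description. Every synthesis method must therefore give up some states in return for a manageable certificate.

Freire and Nicotra [1] proved that the dynamic safety margins of the explicit reference governor [2] are control barrier functions [3] for the plant augmented with a virtual reference. Their Lyapunov-based construction needs no trajectory prediction, but it can be much more conservative than constructions that use predictions [4], [5]. They leave open how the choice of Lyapunov function affects the resulting barrier.

We ask how complex a Lyapunov function must be for this conservatism to disappear. One might expect the answer to depend on the plant, because a prediction must resolve the fastest mode and outlast the slowest one. For linear plants, we show that it can be bounded using only the number of states and the desired accuracy.

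### A. Related Works

For discrete-time linear systems, polyhedral iterations approximate the maximal control invariant set to arbitrary precision [6], and lifted descriptions avoid explicit projections [7], [8]. Their size involves an iteration count or a horizon that depends on the plant. Smoothed polyhedral Lyapunov functions are universal [9], but they inherit the complexity of the underlying polytope. Hamilton–Jacobi methods compute maximal barriers on a grid [10]. The moment hierarchy in [11] converges to the maximal invariant set from outside, so its finite levels do not certify safety.

Maximum-volume invariant ellipsoids are computed by a program of fixed size [12], but their accuracy cannot be refined. The gap between quadratic Lyapunov bounds and true peaks of autonomous systems is studied in [13].

The closest synthesis method is that of Legat and Jungers [14]. They obtain convex conditions for control invariance by describing a set through its support function, which may be a root of a convex polynomial. We use the same type of description. Our contribution is a bound on the degree that is uniform over all plants. We are not aware of an earlier bound of this kind for viability kernels.

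Without dynamics, such a bound is Barvinok's theorem on approximating norms by polynomials [15]. The related bounds in [16] concern growth rates of switched systems, not exactly invariant sets. For switched linear systems, the degree of a polynomial Lyapunov function cannot be bounded in terms of the dimension [17].

Our proof uses the Gramian estimate behind the comparison of peak and energy gains [18], [19], and Wiener's comparison for positive definite functions [20]. The passage from one invariant set to all references follows Blanchini and Miani [21].

### B. Contributions

For stabilizable continuous-time linear plants with bounded polyhedral constraints, we prove the following.

- A dissipation inequality with a convex homogeneous polynomial of degree $p$ bounds the viability kernel up to a factor $(np)^{O(n/p)}$, whatever the time scales of the plant (Theorem 1).
- One convex program of degree $O((n/\epsilon)\log(n/\epsilon))$ gives an analytic CBF and a safe feedback. The safe set contains the viability kernel of the $\epsilon$-tightened constraints (Theorem 2).
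- The same set is the safe set of a Lyapunov-based DSM at every reference admissible for the tightened constraints (Theorem 3).
- The augmentation of [1], with $n+1$ virtual references, gives an explicit polynomial CBF with the same guarantee (Theorem 4).
- The program needs degree at least $1+(n-1)/(6\epsilon)$ in the worst case. In contrast, invariant polygons admit no plant-independent bound on their number of edges (Section VI).

Section II collects the definitions. Section III proves the main estimate, and Section IV turns it into barrier functions. Section V summarizes the synthesis, Section VI gives two examples, and Section VII concludes.

### C. Notation

Vertical stacking is written $[x;u]$. A *form* is a homogeneous real polynomial, and SOS stands for sum of squares. The degree $p\ge2$ is always even. The symbols $C,C_1,C_2$ denote universal constants, and $\mathrm i=\sqrt{-1}$.

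## II. Preliminaries

Consider the plant

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

with constraint set

$$\mathcal Z=\{(x,u)\mid |\ell_i(x,u)|\le1,\ i=1,\dots,n_c\},$$

where the $\ell_i$ are affine. Every polytope has such a description, and no symmetry is assumed.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $\mathcal Z$ is nonempty and bounded.

### A. Viability Kernels

Let $\mathcal S_\theta$ be the set of initial states from which some measurable input keeps $|\ell_i(x(t),u(t))|\le\theta$ for all $i$ and almost all $t\ge0$. Then $\mathcal S_1$ is the viability kernel, and $\mathcal S_{1-\epsilon}$ is the kernel of the tightened constraints. If the $\ell_i$ are linear, then $\mathcal S_{1-\epsilon}=(1-\epsilon)\mathcal S_1$. The best achievable peak from $x$ is

$$J(x)=\inf_{u(\cdot)}\ \operatorname*{ess\,sup}_{t\ge0}\ \max_i|\ell_i(x(t),u(t))|.$$

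### B. Control Barrier Functions and Dynamic Safety Margins

**Definition 1.** A $C^1$ function $h$ is a *CBF* if there is a class $\mathcal K$ function $\alpha$ such that, wherever $h\ge0$, some input with $(x,u)\in\mathcal Z$ gives $\dot h\ge-\alpha(h)$. For vector-valued $h$, one input must satisfy all components.

We use the same definition for the augmented system of [1],

$$\dot x=Ax+Bu,\qquad \dot v=w, \tag{2}$$

where the input $w$ of the virtual reference $v$ is unconstrained.

Let $v\mapsto(\bar x(v),\bar u(v))$ be an injective linear parameterization of equilibria of (1). Suppose that a locally Lipschitz law $\pi(x,v)$ asymptotically stabilizes $\bar x(v)$. Let $\tilde{\mathcal D}$ be an open set of pairs $(x,v)$ with $x$ in the corresponding region of attraction.

**Definition 2 ([1]).** A $C^1$ vector function $\Delta$ on $\tilde{\mathcal D}$ is a *DSM* if:

1. the set $\tilde{\mathcal C}=\{\Delta\ge0\}$ is compact;
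2. on $\tilde{\mathcal C}$, both $(x,\pi(x,v))$ and $(\bar x(v),\bar u(v))$ lie in $\mathcal Z$;
3. $\Delta_i=0$ implies $\partial_x\Delta_i\,(Ax+B\pi)\ge0$.

### C. Polynomial Inequalities

Markov's inequality states that a polynomial of degree at most $p$ that is bounded by $1$ on $[-1,1]$ has derivative bounded by $p^2$ there. The cone of SOS forms of a given degree is closed. Finally, Hurwitz's theorem [22] states that, for nonnegative integers $a_i$ with sum $p$, the forms

$$\sum_i\frac{a_i}{p}\lambda_i^p\pm\prod_i\lambda_i^{a_i} \tag{3}$$

are SOS in the variables $\lambda_i$.

## III. From Dissipation Inequalities to Peak Bounds

In this section, $\|\cdot\|$ is an arbitrary norm on the vectors $z=[x;u]$. A *trajectory* is an essentially bounded solution $z(\cdot)$ of (1) on $[0,\infty)$, with essential supremum norm $\|z\|_\infty$. Its shift is $(\sigma_sz)(t)=z(t+s)$. Define

$$\mathcal S=\{x(0)\mid \|z\|_\infty\le1\},\qquad \Sigma(y)=\sup_{x\in\mathcal S}y^\top x.$$

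The set $\mathcal S$ is bounded, convex, and symmetric.

The argument has three ingredients. The plant has at most $n$ relevant time scales. Between two of them, the slow coordinates nearly rotate and therefore recur. At each recurrence, a fast transient can be replayed with a small loss.

Until Section III-D, assume that $(A,B)$ is stabilizable and $m\le n$. John's theorem [23] gives a Euclidean norm with

$$\|z\|\le|z|\le\sqrt{2n}\,\|z\|.$$

We extend $|\cdot|$ to a Hermitian norm and also allow complex trajectories, whose real and imaginary parts are trajectories.

### A. Time-Scale Coordinates

**Lemma 1.** There exist a real gain $K$, linear coordinates $\xi_1,\dots,\xi_n$ on $\mathbb C^n$, real frequencies $\omega_j$, and times $0<\tau_1\le\dots\le\tau_n$ with the following properties.

(a) Along every complex trajectory, for all $s,t\ge0$,

$$|\xi_j(t)|\le4n|z|_\infty,\qquad |\xi_j(t+s)-e^{\mathrm i\omega_js}\xi_j(t)|\le8n\frac{s}{\tau_j}|z|_\infty.$$

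(b) Let $\phi_j$ be the trajectory with $u=Kx$ and $\xi_l(0)=\delta_{lj}$. Then

$$|\phi_j|_\infty\le2n,\qquad \int_0^\infty|\sigma_t\phi_j|_\infty\,dt\le16n^4\tau_j.$$

*Proof.* The linear quadratic regulator with running cost $|z|^2$ gives $X\succ0$ and $K$ such that $F=A+BK$ is Hurwitz and

$$|z|^2+2x^\top X(Ax+Bu)=|z-Hx|^2,\qquad Hx=[x;Kx].$$

Give the state space the inner product defined by $X$, and let $^*$ denote adjoints. Polarizing this identity, with one argument in the range of $H$, yields

$$Ax+Bu=-F^*x-H^*z,\qquad F+F^*=-H^*H. \tag{4}$$

Choose an orthonormal basis of $\mathbb C^n$ in which $F$ is upper triangular, with diagonal entries $-1/\tau_j+\mathrm i\omega_j$ in the stated order. Let $H_j$ be the $j$th column of $H$. Write $x_{[j]}$, $H_{[j]}$, and $F_{[j]}$ for the first $j$ coordinates, the first $j$ columns, and the leading block. By (4), $|H_j|^2=2/\tau_j$ and $F_{lj}=-H_l^*H_j$ for $l<j$. Set

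$$\xi_j=|H_j|\,x_j,\qquad G_j(t)=H_{[j]}e^{F_{[j]}t}H_{[j]}^*,\qquad G_0=0.$$

Since $F_{[j]}+F_{[j]}^*=-H_{[j]}^*H_{[j]}$, the squared Frobenius norms of $H_{[j]}e^{F_{[j]}t}$ and $H_{[j]}e^{F_{[j]}^*t}$ each integrate to $j$. The matrix $G_j(2t)$ is the first of these times the adjoint of the second. As in [18], [19], the Cauchy–Schwarz inequality gives

$$\int_0^\infty\|G_j(t)\|_{\rm op}\,dt\le2j. \tag{5}$$

By (4), $\dot x_{[j]}=-F_{[j]}^*x_{[j]}-H_{[j]}^*z$. This equation is antistable, so its bounded solution satisfies

$$H_{[j]}x_{[j]}(t)=\int_0^\infty G_j(s)^*z(t+s)\,ds.$$

Subtract the same formula for $j-1$ and use $|\xi_j|=|H_jx_j|$. By (5),

$$\|\xi_j\|_{L^r}\le4n\,\big\||z|\big\|_{L^r},\qquad r\in\{1,\infty\}. \tag{6}$$

The $j$th row of (4) reads

$$\dot x_j=(1/\tau_j+\mathrm i\omega_j)x_j+H_j^*\big(H_{[j-1]}x_{[j-1]}-z\big).$$

Hence $|\dot\xi_j-\mathrm i\omega_j\xi_j|\le8n|z|_\infty/\tau_j$. Together with (6), this proves (a).

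Along $\phi_j$, the coordinates after the $j$th vanish, and $a(t)=H_jx_j(t)$ satisfies $|a(t)|=e^{-t/\tau_j}$. The earlier coordinates start at zero and obey

$$\dot x_{[j-1]}=F_{[j-1]}x_{[j-1]}-H_{[j-1]}^*a.$$

Thus $\phi_j=a-G_{j-1}*a$, where $*$ denotes convolution. By (5), $|\phi_j|_\infty\le2n$ and $\int|\phi_j|\le2n\tau_j$. Finally, $\sigma_t\phi_j=\sum_l\xi_l(t)\phi_l$, so

$$|\sigma_t\phi_j|_\infty\le2n\sum_l|\xi_l(t)|.$$

Integrating and using (6) with $r=1$ proves (b). ∎

### B. Recurrence Times

For $\eta\in(0,1)$, define

$$\mathcal R=\{s\ge0\mid |e^{\mathrm i\omega_js}-1|\le\eta\ \text{ for all }j\},\qquad \nu=\lceil(12n/\eta^2)^2\rceil.$$

The next lemma counts recurrences by a ratio that will telescope across the time scales.

**Lemma 2.** There is a function $\beta:(0,\infty)\to[(2\nu)^{-n},1]$ such that:

(a) $\beta(T')\le8\beta(T)$ whenever $T\le T'$;

(b) $\mathcal R\cap[0,T]$ has measure at least $T\beta(T)/4$;

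(c) for $L>0$, the set $\mathcal R\cap[0,T]$ contains at least $T\beta(T)/(8L\beta(L))$ points at mutual distance at least $L$.

*Proof.* Set

$$\psi(t)=\prod_{j=1}^n\cos^{2\nu}(\omega_jt/2),\qquad \beta(T)=\frac1T\int_{-T}^T\Big(1-\frac{|t|}T\Big)\psi(t)\,dt.$$

The function $\psi$ is even and takes values in $[0,1]$. It is a sum of complex exponentials with nonnegative coefficients, and its constant term is at least $\big(\binom{2\nu}{\nu}4^{-\nu}\big)^n\ge(2\nu)^{-n}$.

The triangular window has a nonnegative Fourier transform. Hence $\beta\ge(2\nu)^{-n}$, and translating $\psi$ cannot increase the windowed integral (cf. [20]). The window is at least $1/2$ on its middle half, so

$$\int_s^{s+T}\psi\le2T\beta(T)\quad\text{for all }s. \tag{7}$$

Also, $T\beta(T)\le2\int_0^T\psi$. Covering $[0,T']$ by at most $2T'/T$ intervals of length $T$ now proves (a).

For $s\ge0$ outside $\mathcal R$, we have $\psi(s)\le e^{-\nu\eta^2/4}\le(2\nu)^{-n}/4$, because $\nu\eta^2/4\ge3n\sqrt\nu\ge n\log(8\nu)$. Therefore

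$$\int_{\mathcal R\cap[0,T]}\psi\ge T\beta(T)/4, \tag{8}$$

which proves (b).

For (c), choose $L$-separated points $s_k$ of $\mathcal R\cap[0,T]$ greedily from the left. The intervals $[s_k,s_k+L)$ cover this set. Compare (8) with (7) applied to these intervals. ∎

### C. Replaying a Transient

Let $\tau_{n+1}\ge\tau_n$ be arbitrary.

**Lemma 3.** There is a number $\Lambda\ge2$, bounded by a universal power of $2n$, such that the following hold for $\eta\le1/\Lambda$ and every real trajectory with $\|z\|_\infty\le1$.

(a) If $s\in\mathcal R\cap[0,\eta\tau_1]$, then $x(s)-x(0)\in\Lambda\eta\,\mathcal S$.

(b) Let $1\le j\le n$ and put $\tau=\tau_j$, $L=\tau_j/\eta$, and $T=\eta\tau_{j+1}$. If $L\le T$ and $s\in\mathcal R\cap[0,T]$, there are real trajectories $d$ and $c$ such that

$$\|d\|_\infty\le3,\qquad\|\sigma_sz+d\|_\infty\le1+\Lambda\eta, \tag{9a}$$

$$\sigma_sz+d=z-c\ \text{ on }[0,\tau],\qquad\|c\|_\infty\le\Lambda\eta, \tag{9b}$$

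$$\sum_{k\ge0}\|\sigma_{L+k\tau}d\|_\infty\le\Lambda\eta. \tag{9c}$$

*Proof.* Write $\lesssim$ for an inequality up to a universal power of $2n$. We choose $\Lambda$ at the end to dominate the finitely many such factors.

In case (a), Lemma 1(a) gives $|\xi_l(s)-\xi_l(0)|\lesssim\eta$ for every $l$. By Lemma 1(b), the closed-loop trajectory from $x(s)-x(0)$ has norm $\lesssim\eta$.

For (b), put $\zeta=z-\sigma_sz$ and denote its coordinates by $\xi_l^\zeta$. Lemma 1(a) gives, at all times,

$$|\xi_l^\zeta|\lesssim1\quad(l\le j),\qquad|\xi_l^\zeta|\lesssim\eta\quad(l>j).$$

For $a\in[\tau,L]$, consider the trajectory that follows $\zeta$ until time $a$ and then uses $u=Kx$. Its average over $a$ is a trajectory $d_0=\chi\zeta+r$. Here $\chi$ equals $1$ on $[0,\tau]$, equals $0$ on $[L,\infty)$, and is affine in between. The remainder $r$ vanishes on $[0,\tau]$, and afterwards

$$r(t)=\frac1{L-\tau}\int_\tau^{\min\{t,L\}}\sum_l\xi_l^\zeta(a)\,\phi_l(t-a)\,da.$$

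The terms with $l>j$ are $\lesssim\eta$ by the uniform bound on $\phi_l$. The terms with $l\le j$ are $\lesssim\tau_l/(L-\tau)\le2\eta$ by the integral bound. Hence $|r|_\infty\lesssim\eta$. After time $L$, $d_0=r$ is a closed-loop trajectory, so its coordinates at time $L$ are $\lesssim\eta$.

We now cancel the slow coordinates exactly. For $k,l>j$, let $E_{kl}$ be the $k$th coordinate of $\phi_l$ at time $L$. Since $L\le\eta\tau_k$, Lemma 1 gives

$$|E_{kl}-e^{\mathrm i\omega_kL}\delta_{kl}|\le16n^2\eta.$$

For $\eta\le1/(32n^3)$, the matrix $E$ therefore has an inverse of norm at most $2$ in the maximum norm. Thus there is $c_0=\sum_{l>j}\alpha_l\phi_l$, with $|\alpha_l|\lesssim\eta$, such that the coordinates $l>j$ of $d_0-c_0$ vanish at time $L$. If $j=n$, take $c_0=0$. In both cases,

$$\sigma_L(d_0-c_0)=\sum_{l\le j}b_l\phi_l,\qquad|b_l|\lesssim\eta.$$

The function $t\mapsto|\sigma_t\phi_l|_\infty$ is nonincreasing. For $l\le j$, it follows that

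$$\sum_{k\ge0}|\sigma_{k\tau}\phi_l|_\infty\le|\phi_l|_\infty+\frac1\tau\int_0^\infty|\sigma_t\phi_l|_\infty\,dt\lesssim1.$$

Take $c=\operatorname{Re}c_0$ and $d=d_0-c$. This gives (9b) and (9c). Finally, (9a) follows from $\|\zeta\|_\infty\le2$ and

$$\sigma_sz+d=\chi z+(1-\chi)\sigma_sz+r-c.\qquad∎$$

### D. A Plant-Independent Peak Bound

For a polynomial $P(x)$, write $\dot P(z)=\nabla P(x)^\top(Ax+Bu)$. We now drop the restriction $m\le n$.

**Theorem 1 (Peak bound).** Suppose that $(A-\delta I,B)$ is stabilizable for every $\delta>0$. Let $y\in\mathbb R^n$, and let $P$ be a convex form of degree $p$ such that

$$\dot P(z)\ge(y^\top x)^p-\|z\|^p\qquad\text{for all }z. \tag{10}$$

Then $\Sigma(y)^p\le(np)^{C_1n}$.

*Proof. Step 1: reductions.* Replace the input space by its quotient by $\ker B$, and $\|\cdot\|$ by the quotient norm. This preserves (10), does not shrink $\mathcal S$, and gives $m\le n$.

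Replacing $A$ by $A-\delta I$ changes $\dot P$ by $-\delta pP$. For small $\delta$, (10) then holds with the norm $2^{1/p}\|\cdot\|$. Each old trajectory $z(t)$ gives a new trajectory $e^{-\delta t}z(t)$. At the cost of a factor $2$ in the conclusion, we may therefore assume that $(A,B)$ is stabilizable.

Apply Lemmas 1–3 with $\eta=1/(36p^3\Lambda)$.

*Step 2: growth rates.* Define

$$I_T(z)=P(x(T))-P(x(0)),\qquad D(T)=1+\frac1T\sup_{\|z\|_\infty\le1}I_T(z).$$

We have $D\ge1$. Since $\dot P\ge-1$ on the unit ball, $TD(T)$ is nondecreasing. Since $P$ is bounded on the unit ball, $D(T)\to1$ as $T\to\infty$. Choose $\tau_{n+1}\ge\tau_n$ with $D(\tau_{n+1})\le2$.

By homogeneity and (10), $|I_T(z)|\le TD(T)\|z\|_\infty^p$. Let $z$ and $c$ be trajectories with $\|z\|_\infty\le1$ and $0<\|c\|_\infty\le1/p$. The polynomial $t\mapsto I_T\big(z+tc/(p\|c\|_\infty)\big)$ is bounded by $3TD(T)$ on $[-1,1]$. Markov's inequality gives

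$$|I_T(z+c)-I_T(z)|\le3p^3\,TD(T)\,\|c\|_\infty. \tag{11}$$

*Step 3: passing to the next time scale.* We claim that, for $1\le j\le n$,

$$\frac{D(\tau_j)}{\beta(\tau_j)}\le\frac{10^5p}{\eta^2}\,\frac{D(\tau_{j+1})}{\beta(\tau_{j+1})}. \tag{12}$$

If $\tau_{j+1}<\tau_j/\eta^2$, this follows from the monotonicity of $TD(T)$ and Lemma 2(a).

Otherwise, let $\tau,L,T$ be as in Lemma 3(b), and write $D=D(\tau)$. Choose $z$ with

$$\|z\|_\infty\le1,\qquad I_\tau(z)+\tau\ge\tau D/2.$$

Fix $s\in\mathcal R\cap[0,T]$ and take $d,c$ from that lemma. Put $z^s=\sigma_sz$ and $\lambda=1/(3p)$. With $P$ applied to the state components, define

$$\Theta(t)=\lambda P\big((z^s+d)(t)\big)+P\big((z^s-\lambda d)(t)\big)-(1+\lambda)P\big(z^s(t)\big).$$

Convexity gives $\Theta(0)\ge0$. By (9c), $\Theta(t)\to0$ as $t\to\infty$. Sum the increments of $\Theta$ over the intervals $[L+k\tau,L+(k+1)\tau]$. By (11) and (9c),

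$$|\Theta(L)|\le6\lambda p^3\tau D\,\Lambda\eta=\lambda\tau D/6.$$

Consequently,

$$\lambda I_L(z^s+d)+I_L(z^s-\lambda d)-(1+\lambda)I_L(z^s)=\Theta(L)-\Theta(0)\le\lambda\tau D/6. \tag{13}$$

By (9a), both $z^s+d$ and $z^s-\lambda d$ have norm at most $1+1/p$, so $\dot P\ge-3$ along them. Using also (9b) and (11) on $[0,\tau]$, we obtain

$$I_L(z^s+d)\ge\tfrac5{12}\tau D-3L,\qquad I_L(z^s-\lambda d)\ge-3L.$$

Substitution in (13) gives

$$\int_s^{s+L}\big(\dot P(z(t))+3\big)\,dt\ge\frac{\lambda\tau D}{4(1+\lambda)}\ge\frac{\tau D}{16p}. \tag{14}$$

Thus a large initial increase of $P$ forces another increase, along the same trajectory, after every recurrence time.

Add (14) over the $N\ge T\beta(T)/(8L\beta(L))$ separated times from Lemma 2(c). The intervals have disjoint interiors and lie in $[0,2T]$, and the integrand is nonnegative. Hence

$$\frac{N\tau D}{16p}\le2T\big(D(2T)+2\big)\le6T\,D(2T),$$

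and so

$$D\le\frac{768p}{\eta}\,\frac{\beta(L)}{\beta(T)}\,D(2T).$$

Now $D(2T)\le D(\tau_{j+1})/(2\eta)$, $\beta(L)\le8\beta(\tau_j)$, and $\beta(T)\ge\beta(\tau_{j+1})/8$. This proves (12).

*Step 4: the fastest scale.* Put $T=\eta\tau_1$. Choose $z$ with $\|z\|_\infty\le1$ and $y^\top x(0)\ge(1-\frac1{2p})\Sigma(y)$. By Lemma 3(a),

$$y^\top x(s)\ge(1-1/p)\Sigma(y)\qquad\text{for }s\in\mathcal R\cap[0,T].$$

Use (10), Lemma 2(b), and $(1-1/p)^p\ge1/4$ to obtain

$$TD(T)\ge\int_0^T(y^\top x)^p\,dt\ge\frac{T\beta(T)}{16}\,\Sigma(y)^p.$$

Since $D(T)\le D(\tau_1)/\eta$ and $\beta(T)\ge\beta(\tau_1)/8$, iterating (12) gives

$$\Sigma(y)^p\le\frac{128}{\eta}\,\frac{D(\tau_1)}{\beta(\tau_1)}\le\frac{256}{\eta}\Big(\frac{10^5p}{\eta^2}\Big)^n(2\nu)^n.$$

Both $1/\eta$ and $\nu$ are bounded by universal powers of $np\ge2$. ∎

**Corollary 1.** Suppose that $(A-\delta I,B)$ is stabilizable for every $\delta>0$. For each $y$, there is a probability measure $\mu$ on $\{\|z\|\le1\}$ such that

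$$\int(y^\top x)^p\,d\mu\ge(np)^{-C_1n}\,\Sigma(y)^p$$

and $\int\dot P\,d\mu\le0$ for every convex form $P$ of degree $p$.

*Proof.* Let $a=(np)^{-C_1n}\Sigma(y)^p$. For every convex form $P$ of degree $p$, the maximum of $(y^\top x)^p-\dot P$ on the unit ball is at least $a$. Otherwise, some $\gamma\in(0,a)$ bounds this maximum. By homogeneity, $P/\gamma$ and $y/\gamma^{1/p}$ then satisfy (10), and Theorem 1 gives the contradiction $a\le\gamma$.

The quantity $\int\big((y^\top x)^p-\dot P\big)\,d\mu$ is affine in $P$. It is linear in the degree-$p$ moments of $\mu$, which range over a compact convex set. The minimax theorem [24] therefore gives one $\mu$ for which this quantity is at least $a$ for all such $P$. Taking $P=0$ proves the first claim, and scaling $P$ proves the second. ∎

## IV. Near-Maximal Dynamic Safety Margins

We return to Assumption 1. To handle affine constraints, append a constant state. Let

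$$\hat A=\operatorname{diag}(A,0),\qquad\hat B=[B;0],$$

with variables $\hat x\in\mathbb R^{n+1}$ and $\hat u\in\mathbb R^m$. Let $\hat\ell_i$ be the linear form with $\hat\ell_i([x;1],u)=\ell_i(x,u)$, and let $\hat\ell_0=\hat x_{n+1}/2$. Since $\mathcal Z$ is nonempty and bounded,

$$\|(\hat x,\hat u)\|=\max_{0\le i\le n_c}|\hat\ell_i(\hat x,\hat u)|$$

is a norm. Corollary 1 applies to $(\hat A,\hat B)$ with this norm. Denote the corresponding support function by $\hat\Sigma$.

### A. A Convex Program for the Barrier

Let $\mathcal F_p$ be the set of linear functionals $\mathcal L$ on forms of degree $p$ in $(\hat x,\hat u)$ such that

$$\mathcal L(\varphi^2)\ge0\quad\text{for all forms }\varphi\text{ of degree }p/2, \tag{15a}$$

$$\mathcal L(\hat\ell_i^{\,p})\le1,\qquad i=0,\dots,n_c, \tag{15b}$$

$$-\mathcal L\big((y^\top\hat x)^{p-1}\,y^\top(\hat A\hat x+\hat B\hat u)\big)\quad\text{is SOS in }y. \tag{15c}$$

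These are semidefinite constraints. Let $M(\mathcal L)$ be the matrix of $\varphi\mapsto\mathcal L(\varphi^2)$ on forms in $\hat x$ alone, in the monomial basis. The synthesis program is

$$\max_{\mathcal L\in\mathcal F_p}\ \log\det M(\mathcal L). \tag{16}$$

By (3) and (15a), any linear forms $\lambda_i$ satisfy

$$\Big|\mathcal L\Big(\prod_i\lambda_i^{a_i}\Big)\Big|\le\sum_i\frac{a_i}p\,\mathcal L(\lambda_i^p)\qquad\text{when }\sum_ia_i=p. \tag{17}$$

The $\hat\ell_i$ span all linear forms, so (15b) and (17) show that $\mathcal F_p$ is compact.

We also need one explicit feasible point. Choose $K_0$ with $A+BK_0$ Hurwitz, and let $Q\succ0$ solve

$$(A+BK_0)Q+Q(A+BK_0)^\top=-I.$$

For a centered Gaussian vector $\zeta$ with covariance $Q$, set

$$\mathcal L_0(\varphi)=c\,\mathbb E\,\varphi([\zeta;1],K_0\zeta),$$

where $c>0$ is small enough for (15b). Then $M(\mathcal L_0)\succ0$. Gaussian integration by parts shows that the form in (15c) equals

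$$\frac{c(p-1)}2\,(y_1^2+\dots+y_n^2)\ \mathbb E\big(y^\top[\zeta;1]\big)^{p-2}. \tag{18}$$

This form is SOS, and it is positive unless $y_1=\dots=y_n=0$. Thus $\mathcal L_0\in\mathcal F_p$, and (16) has a maximizer $\mathcal L^\star$ with $M(\mathcal L^\star)\succ0$.

Put $\mathcal L=(\mathcal L^\star+\mathcal L_0)/2$ and define the polynomial maps

$$q(y)=\mathcal L\big((y^\top\hat x)^p\big),\qquad \mathsf x(y)=\mathcal L\big((y^\top\hat x)^{p-1}\hat x\big),\qquad \mathsf u(y)=\mathcal L\big((y^\top\hat x)^{p-1}\hat u\big).$$

**Lemma 4.** The form $q$ is strictly convex, and $\mathsf x=\nabla q/p$ is an analytic diffeomorphism of $\mathbb R^{n+1}\setminus\{0\}$. For all $y$,

$$\|(\mathsf x(y),\mathsf u(y))\|\le q(y)^{1-1/p}, \tag{19a}$$

$$y^\top\big(\hat A\mathsf x(y)+\hat B\mathsf u(y)\big)\le0, \tag{19b}$$

$$\hat\Sigma(y)^p\le(np)^{C_2n}\,q(y). \tag{19c}$$

Inequality (19b) is strict unless $y_1=\dots=y_n=0$.

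*Proof.* Since $M(\mathcal L)\succ0$, nonzero vectors $y$ and $b$ satisfy $q(y)>0$ and

$$b^\top\nabla^2q(y)\,b=p(p-1)\,\mathcal L\big((y^\top\hat x)^{p-2}(b^\top\hat x)^2\big)>0.$$

Hence $q$ is strictly convex and superlinear, so its gradient is bijective. The inverse function theorem gives the diffeomorphism.

For $q(y)=1$, (15b) and (17) give $|\mathcal L((y^\top\hat x)^{p-1}\hat\ell_i)|\le1$. Homogeneity proves (19a). Inequality (19b) and its strictness follow from (15c) and (18).

To prove (19c), fix $y_0$ and take the measure $\mu$ that Corollary 1 gives for $y_0$. The functional $\mathcal L_\mu(\varphi)=\int\varphi\,d\mu$ satisfies (15a) and (15b).

The functional $P\mapsto-\int\dot P\,d\mu$ is nonnegative on convex forms. By the bipolar theorem, it is a limit of nonnegative combinations of the functionals $P\mapsto b^\top\nabla^2P(a)b$. On $P=(y^\top\hat x)^p$, each of these takes the value

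$$p(p-1)(y^\top a)^{p-2}(y^\top b)^2,$$

which is a square in $y$. The SOS cone is closed, so $\mathcal L_\mu$ also satisfies (15c).

The matrix $M$ has order $\binom{n+p/2}{n}\le p^n$. First-order optimality in (16) gives

$$\operatorname{tr}\big(M(\mathcal L^\star)^{-1}M(\mathcal L_\mu)\big)\le p^n.$$

Therefore $M(\mathcal L_\mu)\preceq p^nM(\mathcal L^\star)\preceq2p^nM(\mathcal L)$. Evaluating on $\varphi=(y_0^\top\hat x)^{p/2}$ yields

$$((n+1)p)^{-C_1(n+1)}\,\hat\Sigma(y_0)^p\le\mathcal L_\mu\big((y_0^\top\hat x)^p\big)\le2p^nq(y_0),$$

which proves (19c). ∎

Let $y(x)=\mathsf x^{-1}([x;1])$ and define

$$W(x)=\max_{q(y)\le1}y^\top[x;1],\qquad k(x)=\mathsf u(y(x)),\qquad\mathcal C=\{W\le1\}. \tag{20}$$

**Theorem 2 (Near-maximal CBFs).** Under Assumption 1, $W$ is convex with compact sublevel sets, and $W$ and $k$ are real analytic. For every $x$:

(a) $|\ell_i(x,k(x))|\le W(x)$ for all $i$;

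(b) $\nabla W(x)^\top(Ax+Bk(x))\le0$, with strict inequality if $\nabla W(x)\ne0$;

(c) $J(x)\le W(x)\le(np)^{C_2n/p}\max\{J(x),1/2\}$.

Moreover, there is a universal constant $C$ with the following property. If $\epsilon\in(0,1/2]$ and

$$p\ge C\,\frac n\epsilon\log\frac n\epsilon, \tag{21}$$

then $W\le1-\epsilon^2$ on $\mathcal S_{1-\epsilon}$, the function $1-W$ is a CBF for every $\alpha\in\mathcal K$, and

$$\mathcal S_{1-\epsilon}\subset\mathcal C\subset\mathcal S_1.$$

*Proof.* The function $W$ is the dual norm of $q^{1/p}$, restricted to an affine hyperplane. It is therefore convex with compact sublevel sets.

Write $y=y(x)$. Since $[x;1]=\nabla q(y)/p$, the unique maximizer in (20) is $y/q(y)^{1/p}$. Hence

$$W(x)=q(y)^{1-1/p},\qquad\nabla W(x)=q(y)^{-1/p}\,[y_1;\dots;y_n].$$

Lemma 4 now gives analyticity, (a), and (b).

Under $k$, the function $W$ does not increase and bounds every $|\ell_i|$. Thus solutions exist for all time, $J\le W$, and $\mathcal C\subset\mathcal S_1$.

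If $\theta>\max\{J(x),1/2\}$, some trajectory from $[x;1]$ has norm at most $\theta$. Then $b^\top[x;1]\le\theta\hat\Sigma(b)$ for all $b$, and (19c) gives the upper bound in (c).

For sufficiently large $C$, (21) implies $(np)^{C_2n/p}\le1+\epsilon$. On $\mathcal S_{1-\epsilon}$, part (c) then gives $W\le(1+\epsilon)(1-\epsilon)$. Parts (a) and (b) prove the CBF property. ∎

**Remark 1.** Finiteness of the family $\ell_i$ is used only to make (16) a finite program. Theorem 2 holds, with the same proof, for a compact convex set described by any bounded family of affine functions.

### B. Lyapunov-based DSMs

Assume (21), and suppose that the compact reference set

$$\mathcal V_\epsilon=\{v\mid|\ell_i(\bar x(v),\bar u(v))|\le1-\epsilon\ \text{ for all }i\}$$

is nonempty. Let $\tilde{\mathcal D}=\mathbb R^n\times\{v\mid W(\bar x(v))<1\}$. By Theorem 2, this open set contains $\mathbb R^n\times\mathcal V_\epsilon$.

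Following [21], we recenter $\mathcal C$ at each equilibrium. For $(x,v)\in\tilde{\mathcal D}$ with $x\ne\bar x(v)$, there are unique $g>0$ and $b\in\partial\mathcal C$ such that

$$x=\bar x(v)+g\,(b-\bar x(v)).$$

Define

$$V(x,v)=g^2,\qquad\pi(x,v)=\bar u(v)+g\,\big(k(b)-\bar u(v)\big),$$

with $V=0$ and $\pi=\bar u(v)$ at $x=\bar x(v)$.

**Theorem 3 (Near-maximal DSMs).** Under Assumption 1, suppose that (21) holds and $\mathcal V_\epsilon\ne\emptyset$. Then $V$ is $C^1$ and $\pi$ is locally Lipschitz on $\tilde{\mathcal D}$. Each $\pi(\cdot,v)$ makes $\bar x(v)$ globally exponentially stable, with Lyapunov function $V(\cdot,v)$. The function with components

$$\Delta_0=1-V(x,v),\qquad\Delta_i=(1-\epsilon)^2-\ell_i(\bar x(v),\bar u(v))^2,\quad i=1,\dots,n_c,$$

is a DSM, and

$$\tilde{\mathcal C}=\mathcal C\times\mathcal V_\epsilon\ \supset\ \mathcal S_{1-\epsilon}\times\mathcal V_\epsilon.$$

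It is a CBF for (2) for every $\alpha\in\mathcal K$.

*Proof.* Convexity gives $\nabla W(b)^\top(b-\bar x)\ge1-W(\bar x)>0$. By the implicit function theorem, $g$ and $b$ are smooth away from $x=\bar x(v)$. The functions $V$ and $\pi-\bar u$ are positively homogeneous in $x-\bar x(v)$, of degrees two and one. This gives the stated regularity at the equilibria.

We have

$$(x,\pi)=(1-g)(\bar x,\bar u)+g\,(b,k(b)). \tag{22}$$

For constant $v$, it follows that

$$\dot g=g\,\frac{\nabla W(b)^\top(Ab+Bk(b))}{\nabla W(b)^\top(b-\bar x)}.$$

By Theorem 2(b), the fraction has a negative maximum on the compact set $\partial\mathcal C$. Since $g$ is comparable to the distance from $x$ to $\bar x(v)$, exponential stability follows.

The inequality $V\le1$ is equivalent to $x\in\mathcal C$, which identifies $\tilde{\mathcal C}$ and shows that it is compact. On this set, (22) is a convex combination of points of $\mathcal Z$. Finally, no component of $\Delta$ decreases under $(u,w)=(\pi,0)$. This verifies Definitions 1 and 2. ∎

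### C. An Explicit Polynomial CBF

Evaluating $W$ requires inverting $\nabla q$. The augmented system (2) removes this step after initialization, because the dual variable itself can serve as the virtual reference. In this subsection, $v\in\mathbb R^{n+1}$ does not label an equilibrium.

Let $\hat K=[K_0\ \ 0]$. Take $E(e)$ to be a positive multiple of $e^\top\operatorname{diag}(Q^{-1},1)\,e$, large enough that

$$E(e)\le1\quad\Longrightarrow\quad\|(e,\hat Ke)\|\le\epsilon^2/2. \tag{23}$$

This quadratic form does not increase along $\dot e=(\hat A+\hat B\hat K)e$.

**Theorem 4 (Polynomial CBFs).** Under Assumption 1 and (21), the polynomial

$$\tilde h(x,v)=(1-\epsilon^2/2)^{p/(p-1)}-q(v)-E\big([x;1]-\mathsf x(v)\big) \tag{24}$$

has degree at most $2p-2$ and is a CBF for (2) for every $\alpha\in\mathcal K$. The set $\{\tilde h\ge0\}$ is compact, and its projection onto the state space lies between $\mathcal S_{1-\epsilon}$ and $\mathcal S_1$. If $\mathcal S_{1-\epsilon}\ne\emptyset$, then zero is a regular value of $\tilde h$.

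*Proof.* The degree bound is immediate, and compactness follows because $q$ and $E$ are positive definite.

Put $e=[x;1]-\mathsf x(v)$. Where $\tilde h\ge0$, (23) gives $|e_{n+1}|\le\epsilon^2<1$, so $v\ne0$. For $v\ne0$, use the smooth feedback

$$u=\mathsf u(v)+\hat Ke,\qquad w=p\,\nabla^2q(v)^{-1}\big(\hat A\mathsf x(v)+\hat B\mathsf u(v)\big).$$

By (19a) and (23), $\|([x;1],u)\|\le1$ wherever $\tilde h\ge0$. Hence $(x,u)\in\mathcal Z$ there.

The choice of $w$ gives $\frac{d}{dt}\mathsf x(v)=\hat A\mathsf x(v)+\hat B\mathsf u(v)$. Thus $\dot e=(\hat A+\hat B\hat K)e$ and $\dot E\le0$. Euler's identity and (19b) give

$$\dot q=\frac p{p-1}\,v^\top\big(\hat A\mathsf x(v)+\hat B\mathsf u(v)\big)\le0.$$

Therefore $\tilde h$ does not increase. This proves the CBF property and the inclusion of the projection in $\mathcal S_1$.

For $x\in\mathcal S_{1-\epsilon}$, choose $v=y(x)$. Then $e=0$ and $q(v)=W(x)^{p/(p-1)}$, so $\tilde h(x,v)>0$ by Theorem 2.

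Finally, $q(v)$ is the $p/(p-1)$ power of the dual norm of $\mathsf x(v)$. Hence $\tilde h$ is concave in the coordinates $(x,\mathsf x(v))$. A concave function that is positive somewhere has no critical point on its zero level set. ∎

## V. Synthesis Approach Summary

Given a plant and an accuracy $\epsilon$, choose an even $p$ satisfying (21), solve (16), and average the solution with $\mathcal L_0$. The resulting polynomials define the ordinary CBF of Theorem 2, the DSM of Theorem 3, and the explicit barrier (24). Any of these can be placed in a quadratic-program safety filter such as that of [1]. The filter is feasible on the whole safe set for every class $\mathcal K$ function.

Program (16) has $\binom{n+m+p}{p}$ moment variables, $n_c+1$ scalar inequalities, and two semidefinite blocks of order at most $(p+1)^{n+m}$. For fixed $n$ and $m$, its size is polynomial in $1/\epsilon$ and $n_c$. The matrices $A$ and $B$ enter only as coefficients. There is no horizon, time step, or alternation between controller and barrier. Smaller degrees are also safe, since Theorem 2(a) and (b) hold for every even $p$.

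These statements concern the size of the program, not its numerical conditioning. The size is exponential in $n+m$, and we have not optimized $C$.

## VI. Examples

The first example shows that polyhedral safe sets have no comparable bound. The second shows that (21) is nearly sharp for the proposed program.

### A. Weakly Actuated Oscillator

For $\delta>0$, consider

$$\dot x_1=x_2,\qquad\dot x_2=-x_1+\delta u,\qquad|x_1|,|x_2|,|u|\le1.$$

The set $\mathcal S_{1/2}$ contains the disc of radius $1/2$. Suppose that a control invariant convex polygon contains this disc and has $N$ edges, with lengths $L_i$.

Traverse its boundary clockwise. On an edge with unit tangent $t$, invariance requires $t^\top x\ge-\delta$. Along the $i$th edge, $x^\top x$ therefore changes by at least $L_i^2-2\delta L_i$. These changes sum to zero, so $\sum L_i^2\le2\delta\sum L_i$. The perimeter is at least $\pi$, and hence

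$$N\ge\frac{(\sum L_i)^2}{\sum L_i^2}\ge\frac{\pi}{2\delta}.$$

The number of edges is unbounded as $\delta\to0$. This is an instance of the familiar difficulty that lightly damped modes cause for invariant polytopes [25]. The degree in (21) is the same for all $\delta$.

### B. Box Constraints

Consider $\dot x=-x+u$ with $x,u\in[-1,1]^n$. Here $\mathcal S_{1-\epsilon}=(1-\epsilon)[-1,1]^n$.

**Proposition 1.** Let $\epsilon\in(0,1/2]$, let $\mathcal L$ be any element of $\mathcal F_p$ for this plant, and put $q(y)=\mathcal L((y^\top\hat x)^p)$. If the associated safe set

$$\{x\mid y^\top[x;1]\le q(y)^{1/p}\ \text{ for all }y\}$$

contains $\mathcal S_{1-\epsilon}$, then $p\ge1+(n-1)/(6\epsilon)$.

*Proof.* Put $N(a)=q([a;0])^{1/p}$. The inclusion gives $N(a)\ge(1-\epsilon)\sum_j|a_j|$. Constraint (15b) gives $N(e_j)\le1$ for each standard basis vector $e_j$.

By (17) and homogeneity, $\mathcal L\big(([a;0]^\top\hat x)^{p-2}\hat x_j^2\big)\le N(a)^{p-2}$ for $a\ne0$. Differentiating $N^2=q^{2/p}$ twice and dropping a nonpositive term shows that $\partial_j^2(N^2)\le2(p-1)$. On lines avoiding the origin, we obtain the smoothness inequality known for $L^p$ norms [26]:

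$$N(a+se_j)^2+N(a-se_j)^2\le2N(a)^2+2(p-1)s^2.$$

Start from $a=e_1$ and take $s=1/(p-1)$. Add $\pm se_j$ for $j=2,\dots,n$, each time choosing the sign that gives the smaller value of $N$. With $r=(n-1)/(p-1)$, the final vector satisfies

$$(1-\epsilon)^2(1+r)^2\le N(a)^2\le1+r.$$

Hence $r\le(1-\epsilon)^{-2}-1\le6\epsilon$. ∎

This lower bound comes from the shape of the box alone. Within this program, and in the worst case, requiring invariance thus increases the necessary degree by at most a logarithmic factor.

## VII. Conclusion

For stabilizable linear plants with bounded polyhedral constraints, a Lyapunov-based DSM can contain the whole viability kernel of the $\epsilon$-tightened constraints. One convex program finds it, using a degree that depends only on $n$ and $\epsilon$. Adding virtual references gives an explicit polynomial barrier with the same guarantee.

The results do not cover nonlinear plants or disturbances. It also remains open whether the logarithm in (21) can be removed, and whether a polynomial CBF of comparable degree always exists without virtual references.
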